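# The Limits of Nonparanormal Causal Effects: Algebraic Dose–Response Curves and Michaelis–Menten Kinetics

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparanormal graphical models have been proposed for estimating non-linear causal effects from observational data, and the fitted effects have been compared with Michaelis–Menten kinetics. We ask which families of dose–response curves of one cause these models can represent, allowing any causal graph, any smooth margins, and targets with finite moments of all orders. For algebraically related curves we give a complete answer. The curves must be polynomials in one common function of the dose, or Laurent polynomials in one unbounded case. In particular, the targets of a regulator can follow Michaelis–Menten or Hill curves at all doses only if they share their half-saturation constant and Hill coefficient.

We then study the best uniform approximation of bounded monotone curves that are rational functions of one of them. Suppose the interquartile interval of the cause contains a fixed interval and its latent correlations with the targets are at most $\rho$ in absolute value. Put $\lambda=(1-\rho^2)^{-1/2}$. For $\rho$ near one, the best error is $0$, $\exp\{-\Theta(\lambda^2\log^2\lambda)\}$ or $\exp\{-\Theta(\lambda^2)\}$, according as the rational functions have no finite pole, one, or more than one.

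## 1 Introduction

A regulator in a biological system usually acts on several targets, and these need not respond at the same dose. A model used to infer such responses from observational data should be able to express the differences between them.

Maathuis et al. (2009) estimated causal effects in Gaussian systems, where each effect is a constant. The nonparanormal model of Liu et al. (2009) keeps the Gaussian copula and frees the margins. In this model Harris and Drton (2013) estimated the equivalence class of the causal graph, and Nandy et al. (2017) estimated effects among the latent Gaussian variables. Mahmoudi and Wit (2016) turned to effects on the observed scale. They expressed the effect as an infinite series, built an estimator from its first term, and noted that further terms could be used. In a circadian gene network they found saturating effects, which they related to Michaelis–Menten kinetics.

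Their first order estimator makes all effects of a given cause proportional to each other. It is natural to hope that higher orders, or the exact formula, would remove this restriction. We determine how far that hope is justified.

The closest earlier work is that of Dette et al. (2014). They showed by examples that the copula regression of Noh et al. (2013), used with the common copula families, fails for non-monotone regression functions. We know of no earlier characterization or lower bound for families of monotone curves. With free margins, a single smooth curve with non-vanishing slope can always be represented. The obstruction found here appears only when a cause has two or more targets.

Our tools are classical. They are the theorem of Picard (1887) on algebraically related functions, Schottky's theorem, the representation of positive polynomials of Bernstein (1915), and the complex inversion formula for Gaussian convolution (Hirschman and Widder, 1955).

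Section 2 sets up the model. Section 3 characterizes the algebraically related responses that it can produce. Section 4 proves lower bounds for approximating rational families and constructs systems that attain them, up to constants in the exponent. It also treats truncations of finite order. Section 5 applies the results to gene regulation.

## 2 Responses in nonparanormal causal graphs

A *system* consists of a causal DAG and a random vector with distribution $\mathrm{NPN}(0,\Sigma,f)$. Thus each variable is a function of one coordinate of a Gaussian vector with positive definite correlation matrix $\Sigma$. We single out a cause $X=f_X(Z)$ and targets $Y_j=f_j(Z_j)$, $j=1,\dots,d$. Other variables may be present.

Throughout, every transformation is continuously differentiable with positive derivative, and every target has finite moments of all orders. We write $I=f_X(\mathbb R)$ for the range of the cause, $z(x)=f_X^{-1}(x)$ for its normal score, and $r_j=\mathrm{Corr}(Z,Z_j)$. The letters $W,W',W_1,W_2,\dots$ denote independent standard normal variables, with density $\phi$ and distribution function $\Phi$.

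The *response* of $Y_j$ is $m_j(x)=E[Y_j\mid \mathrm{do}(X=x)]$, and the causal effect is $m_j'(x)$. The response of a parent of $X$ is constant. For any other target,
$$
m_j(x)=\int E[Y_j\mid X=x,\,X_{\rm pa}=x_{\rm pa}]\,dP(x_{\rm pa}), \tag{1}
$$
where pa denotes the parents of $X$. Formula (2) below is the quantity that Mahmoudi and Wit (2016) expand in a Taylor series.

**Proposition 1.** *If $m_j$ is not constant, then $m_j(x)=G_j(z(x))$, where*
$$
G_j(z)=E\,h_j(z+W/b_j),\qquad 0<b_j\le(1-r_j^2)^{-1/2}, \tag{2}
$$
*and $h_j$ is strictly monotone. The function $G_j$ is entire of order at most two, and $G_j'$ has no real zero. If $|m_j|\le B$ on $I$, then*
$$
|G_j(s+iy)|\le B\,e^{b_j^2y^2/2}\qquad(s,y\in\mathbb R). \tag{3}
$$

*Proof.* Write $Z_j=\beta Z+\gamma^TZ_{\rm pa}+e$, with $e$ independent of $(Z,Z_{\rm pa})$. Then (1) equals $Ef_j(\beta z(x)+\tau W)$, where
$$
\tau^2=\mathrm{Var}(Z_j-\beta Z)=\beta^2(1-r_j^2)+(1-\beta r_j)^2 .
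$$
Since $m_j$ is not constant, $\beta\neq0$. This gives (2) with $h_j(v)=f_j(\beta v)$ and $b_j=|\beta|/\tau$.

For complex $z$, put $G_j(z)=\int f_j(v)\,\tau^{-1}\phi((v-\beta z)/\tau)\,dv$. Choose $p>1$ with $p(1-\tau^{-2})<1$. The kernel divided by $\phi(v)$ has $L^p(\phi)$ norm at most $Ce^{C|z|^2}$, and $f_j$ lies in the dual space by the moment assumption. Hence $G_j$ is entire of order at most two. For real $z$,
$$
G_j'(z)=b_j\,E\big[W\{h_j(z+W/b_j)-h_j(z)\}\big]\ne0,
$$
because the integrand has one sign.

By monotone convergence, $G_j$ and $h_j$ have the same limits at $\pm\infty$. So $|m_j|\le B$ implies $|h_j|\le B$. Now (3) follows from $|\phi(a+iy)|=\phi(a)e^{y^2/2}$. ∎

We also need the converse. Let $\mathcal G_b$ be the set of functions $z\mapsto Eh(z+W/b)$, where $h$ is continuously differentiable, $h'$ has no zero, and $h$ grows at most exponentially. If $G\in\mathcal G_b$ and $a\neq0$, then
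$$
\pm\,G(a\,\cdot+a')\in\mathcal G_{|a|b}. \tag{4}
$$
Take $G_1,\dots,G_d\in\mathcal G_b$, with associated functions $h_j$, and an increasing $C^1$ diffeomorphism $z:I\to\mathbb R$. On the graph with edges $X\to Y_j$, define
$$
X=z^{-1}(Z),\quad Z_j=r_jZ+\sqrt{1-r_j^2}\,W_j,\quad Y_j=h_j(Z_j/r_j),\quad r_j=\frac{b\,\mathrm{sign}(h_j')}{\sqrt{1+b^2}}, \tag{5}
$$
where $Z$ is standard normal and independent of the $W_j$. This system has responses $G_j\circ z$.

## 3 Algebraic responses of nonparanormal graphical models

### 3.1 General characterization

We call $m_1,\dots,m_d$ *algebraically related* if, on some open interval of doses, each pair $(m_1,m_j)$ satisfies a non-trivial polynomial equation. This holds, for example, when all the responses are rational or algebraic functions of the dose.

**Theorem 1.** *Let $m_1,\dots,m_d$ be non-constant, algebraically related functions on an open interval $I$. They are the responses of a system whose cause has range $I$ if and only if*
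$$
m_j(x)=P_j(t(x))\qquad(x\in I,\ j=1,\dots,d), \tag{6}
$$
*where*

1. *$t$ is a $C^1$ diffeomorphism of $I$ onto $J$, and $J$ is $(0,1)$, $(0,\infty)$ or $\mathbb R$;*
2. *each $P_j$ is a real polynomial, or a real Laurent polynomial if $J=(0,\infty)$;*
3. *no $P_j'$ has a zero in $J$.*

*Proof.* We prove necessity in two steps and sufficiency in a third.

*Step 1: the complex curve.* Let $G=(G_1,\dots,G_d)$ be as in Proposition 1. By the identity theorem, the polynomial relations among the $G_j$ hold on all of $\mathbb C$. The ring $\mathbb C[G_1,\dots,G_d]$ is therefore an integral domain of transcendence degree one. So the Zariski closure $\Gamma$ of $G(\mathbb C)$ is an irreducible affine curve. It is invariant under complex conjugation.

Let $P=(P_1,\dots,P_d):\tilde\Gamma\to\Gamma$ be its normalization. Then $\tilde\Gamma$ is a compact Riemann surface with a finite, non-empty set removed, and the $P_j$ are meromorphic on the compact surface. The non-constant map $G$ lifts to a holomorphic map $T:\mathbb C\to\tilde\Gamma$ with $G=P\circ T$. Conjugation lifts to an antiholomorphic involution $\sigma$ of $\tilde\Gamma$ that fixes $T(\mathbb R)$ pointwise.

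By uniformization, a non-compact Riemann surface other than $\mathbb C$ and $\mathbb C\setminus\{0\}$ is covered by the disc (Forster, 1981, §27). In that case $T$ would lift to a bounded entire function and be constant. This is the usual proof of Picard's theorem. Hence either $\tilde\Gamma=\mathbb C$ and the $P_j$ are polynomials, or $\tilde\Gamma=\mathbb C\setminus\{0\}$ and they are Laurent polynomials. In both cases
$$
P_j'(T(z))\,T'(z)=G_j'(z)\neq0\qquad(z\in\mathbb R). \tag{7}
$$

*Step 2: the real structure.* Suppose $\tilde\Gamma=\mathbb C$, and translate so that $T(0)=0$. Then $\sigma(t)=a\bar t$ with $|a|=1$, and after a rotation $\sigma(t)=\bar t$. Now $T$ and the $P_j$ are real on $\mathbb R$. By (7), $T$ maps $\mathbb R$ diffeomorphically onto an open interval. A real affine change of coordinate turns this interval into one of the three listed.

Suppose $\tilde\Gamma=\mathbb C\setminus\{0\}$. After inverting and scaling the coordinate, we may assume that $P_1$ has a pole at infinity and $T(0)=1$. Then $|T|\le C(1+|G_1|)$, so $T$ has order at most two. It has no zeros, so Hadamard's theorem gives $T=e^g$, where $g$ is a non-constant polynomial of degree at most two with $g(0)=0$.

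Since $\sigma$ fixes $1$, it is either $t\mapsto\bar t$ or $t\mapsto1/\bar t$. In the second case $g$ is purely imaginary and unbounded on $\mathbb R$. Then $T$ is not injective on $\mathbb R$, which contradicts the strict monotonicity of $G_1$. So $\sigma(t)=\bar t$, and $g$ and the $P_j$ are real. By (7), $g'$ has no real zero. Hence $g$ is linear and $T(\mathbb R)=(0,\infty)$.

In both cases (6) holds with $t=T\circ z$, and condition 3 follows from (7).

*Step 3: construction.* Let $T(z)$ be $z$, $e^z$ or $\Phi(z)$ according as $J$ is $\mathbb R$, $(0,\infty)$ or $(0,1)$. Take $z(x)=\pm T^{-1}(t(x))$, with the sign that makes it increasing. By (4) and (5), it suffices to prove, for each $P$ as in condition 2, that
$$
P'>0\text{ on }J\quad\Longrightarrow\quad P\circ T\in\mathcal G_b\ \text{ for all large }b. \tag{8}
$$

If $J=\mathbb R$, put $h=\sum_{k\ge0}(-2b^2)^{-k}P^{(2k)}/k!$. Then $Eh(z+W/b)=P(z)$. Each derivative of the positive polynomial $P'$ is bounded in modulus by a multiple of $P'$. So $h'>0$ for large $b$.

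If $J=(0,\infty)$, write $P(e^z)=\sum_k a_ke^{kz}$ and put $h(z)=\sum_k a_ke^{-k^2/(2b^2)}e^{kz}$. Then $Eh(z+W/b)=P(e^z)$. The ratio of $\sum_k|ka_k|e^{kz}$ to the positive function $\sum_k ka_ke^{kz}$ tends to one at $\pm\infty$, so it is bounded. Again $h'>0$ for large $b$.

If $J=(0,1)$, factor the zeros at $0$ and $1$ out of $P'$. What remains is positive on $[0,1]$. By Bernstein (1915), for all large $n$ such a polynomial is a non-negative combination of the $t^k(1-t)^{n-k}$. Hence, for all large $N$, $P'$ is a non-negative combination of the $\mathrm{Beta}(k,N-k+1)$ densities. Integrating gives
$$
P(t)=P(0)+\sum_{k=1}^Nc_k\Pr\{\mathrm{Bin}(N,t)\ge k\},\qquad c_k\ge0. \tag{9}
$$
At $t=\Phi(z)$, the probability in (9) is $\Pr\{W_{(k)}\le z\}$, where $W_{(k)}$ is the $k$th order statistic of $W_1,\dots,W_N$. The sample mean $\bar W$ is independent of the residuals, and so of $W_{(k)}-\bar W$. Therefore
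$$
P(\Phi(z))=Eh_0(z+W/\sqrt N),\qquad h_0(v)=P(0)+\sum_kc_k\Pr\{W_{(k)}-\bar W\le v\}.
$$
The function $h_0$ is bounded, non-decreasing and non-constant. For $b>\sqrt N$, let $h$ be its convolution with the $N(0,N^{-1}-b^{-2})$ density. Then $h$ is bounded and smooth, $h'>0$, and $Eh(z+W/b)=P(\Phi(z))$. This proves (8). ∎

Every finite truncation of the series of Mahmoudi and Wit gives responses that are polynomials in a common function of the dose. By Theorem 1, the exact model has no algebraically related responses outside this form, except in the Laurent case. Step 3 also shows that confounders and additional variables add no further families.

### 3.2 Special cases

**Corollary 1.** *Let $m_1,\dots,m_d$ be non-constant, algebraically related responses of a system.*

*(a) If one of them is bounded on $I$, then*
$$
m_j(x)=E\,a_j\big(\mathrm{Bin}(N,t(x))\big)\qquad(j=1,\dots,d)
$$
*for an integer $N$, a diffeomorphism $t:I\to(0,1)$, and non-constant monotone functions $a_j$ on $\{0,\dots,N\}$. Conversely, every such family occurs.*

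*(b) Suppose that $m_j=R_j\circ u$ on an open subinterval, with $u$ continuous and the $R_j$ real rational functions. Suppose also that the argument $u$ is a rational function of $R_1(u),\dots,R_d(u)$. Then the $R_j$ together have at most two distinct poles on the Riemann sphere. If some $m_j$ is bounded on $I$, they have only one.*

*Proof.* A non-constant $P_j$ in Theorem 1 is bounded on $J$ only if $J=(0,1)$. So (a) follows from (9). For the converse, the polynomial $Ea_j(\mathrm{Bin}(N,t))$ has no critical point in $(0,1)$.

For (b), substitute (6) into the expression for $u$. This gives $u=\vartheta(t)$ for a non-constant rational function $\vartheta$ with $R_j\circ\vartheta=P_j$. The map $\vartheta$ is onto the sphere, and every preimage of a pole of $R_j$ is a pole of $P_j$. The poles of the $P_j$ lie in $\{0,\infty\}$, and in $\{\infty\}$ when $J=(0,1)$. ∎

Part (a) has a kinetic reading. The bounded algebraic families that the model can represent are exactly those produced by $N$ independent, identical binding sites with a common occupancy $t(x)$.

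## 4 Best nonparanormal approximation

We now measure how closely the excluded families can be approximated. Fix an increasing $C^1$ diffeomorphism $u:I\to(0,1)$ and curves
$$
M_j=R_j\circ u,\qquad j=1,\dots,d,\qquad R_1(u)=u .
$$
Each $R_j$ is a real rational function with no pole in $[0,1]$ and no critical point in $(0,1)$. Let $\nu$ be the number of points of $\mathbb C$ that are a pole of some $R_j$. If $\nu=1$, the pole is real, since non-real poles come in conjugate pairs.

Fix doses $x_0<x_1$ in $I$. Let $\mathcal S(\rho)$ be the set of systems, on any DAG, in which $X$ has range $I$ and
$$
\Pr(X\le x_0)\ge\tfrac14,\qquad \Pr(X\ge x_1)\ge\tfrac14,\qquad \max_j|r_j|\le\rho. \tag{10}
$$
A condition on the spread of $X$ is needed. By (4) and (5), concentrating the distribution of the cause can make the correlations arbitrarily small without changing the responses. Define
$$
\mathcal E(\rho)=\inf_{\mathcal S(\rho)}\ \max_j\ \sup_{x\in I}|m_j(x)-M_j(x)|,\qquad \lambda=(1-\rho^2)^{-1/2}.
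$$
Below, $c$ and $C$ are positive constants that depend only on the curves and on $x_0,x_1$. They may change from line to line.

### 4.1 Lower bound

We use the three lines theorem and two further classical facts (Titchmarsh, 1939).

- *Schottky.* If $g$ is holomorphic in the unit disc, omits $0$ and $1$, and $|g(0)|\le B$, then $|g'(0)|$ is bounded in terms of $B$ alone.
- *Borel–Carathéodory.* If $g$ is holomorphic in a disc centred at $0$ and $\mathrm{Re}\,g\le A$, with $A\ge0$, then $|g|\le2A+3|g(0)|$ on the concentric disc of half the radius.

The idea is that $G_1$ must take the value of a pole not far from the real axis. At that point the rational relation between the responses fails by a fixed amount.

**Proposition 2.** *Let $\lambda\ge2$. If $\nu=1$, then $\mathcal E(\rho)\ge\exp(-C\lambda^2\log^2\lambda)$. If $\nu\ge2$, then $\mathcal E(\rho)\ge\exp(-C\lambda^2)$.*

*Proof.* Take a system in $\mathcal S(\rho)$ with error $\varepsilon$. We may assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1$ is a small constant such that $[-\varepsilon_0,1+\varepsilon_0]$ contains no pole. The responses are then bounded and non-constant. Proposition 1 gives
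$$
|G_j(s+iy)|\le Ce^{\lambda^2y^2/2},\qquad G_1(\mathbb R)\subset[-\varepsilon_0,1+\varepsilon_0]. \tag{11}
$$
By (10), $z(x_1)-z(x_0)\le2\Phi^{-1}(3/4)<2$. Between these two scores, $G_1$ increases by at least $u(x_1)-u(x_0)-2\varepsilon_0$. So there is a real $s_*$ with
$$
|G_1'(s_*)|\ge c. \tag{12}
$$

*Step 1: reaching a pole.* Suppose that $G_1$ omits all the poles on the strip $|\mathrm{Im}\,z|<L$, where $L\ge1$.

If there are two poles $w\ne w'$, apply Schottky's theorem to $\zeta\mapsto(G_1(s_*+L\zeta)-w)/(w'-w)$. With (12), this gives $L\le C$.

If there is a single pole $w$, let $\psi$ be the branch of $\log\{(G_1-w)/(\tfrac12-w)\}$ on the strip that is real on $\mathbb R$. By (11), $|\psi|\le C$ on $\mathbb R$, and $\mathrm{Re}\,\psi\le C+\lambda^2L^2/2$ on the strip. Applying Borel–Carathéodory to discs of radius $L$ with real centres gives
$$
|\psi|\le A:=C_1\lambda^2L^2\qquad\text{on }|\mathrm{Im}\,z|\le L/2,
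$$
where we take $C_1\ge e$. By the three lines theorem, $|\psi(s+iy)|\le CA^{2|y|/L}$ on this narrower strip. Hence $|\psi|\le eC$ on the disc of radius $L/(2\log A)$ about $s_*$. Cauchy's estimate and (12) now give
$$
c\le|\psi'(s_*)|\le \frac{C\log(C_1\lambda^2L^2)}{L}.
$$
This fails when $L$ is a sufficiently large constant times $\log\lambda$.

We conclude that there is a point $\zeta$ such that $w=G_1(\zeta)$ is a pole of some $R_j$, and
$$
|\mathrm{Im}\,\zeta|\le L,\qquad L=\begin{cases}C\log\lambda,&\nu=1,\\ C,&\nu\ge2.\end{cases} \tag{13}
$$

*Step 2: propagating the error.* Write this $R_j$ as $P/Q$ with coprime polynomials, and put
$$
H=Q(G_1)\,G_j-P(G_1). \tag{14}
$$
This expression vanishes when $(G_1,G_j)$ is replaced by $(M_1,M_j)$. Polynomials are Lipschitz on bounded sets, so $|H|\le C\varepsilon$ on $\mathbb R$. By (11), $|H|\le Ce^{C\lambda^2L^2}$ on $|\mathrm{Im}\,z|\le2L$. The three lines theorem gives
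$$
0<|P(w)|=|H(\zeta)|\le C\varepsilon^{1/2}e^{C\lambda^2L^2}.
$$
Substituting (13) completes the proof. ∎

The same lower bounds hold for the integrated error $\max_j\int_I|m_j'-M_j'|$ of the causal effects. Indeed, adding a constant to each target makes $m_j$ and $M_j$ agree at one dose, after which the integrated error dominates the uniform error.

### 4.2 Attaining the bound

To construct good systems we must undo a Gaussian convolution approximately while keeping the result monotone. We do this by truncating the complex inversion formula.

**Proposition 3.** *For $\delta>0$ and $A_0\ge1$ there is a number $b_0(\delta,A_0)$ with the following property. Let $b\ge b_0$ and $L\ge\delta$. Let $F$ be holomorphic near the strip $|\mathrm{Im}\,z|\le L$ and real on $\mathbb R$, with $F'>0$ on $\mathbb R$. Suppose that for every real $s$:*

*(i) $|F'(s+v)|\le A_0F'(s)$ for all complex $v$ with $|v|\le\delta$;*

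*(ii) $|F(s+iy)|\le e^b$ and $|F'(s+iy)|\le e^bF'(s)$ for all real $y$ with $|y|\le L$.*

*Then some $G\in\mathcal G_b$ satisfies $\sup_{\mathbb R}|G-F|\le2\exp(b-b^2L^2/2)$.*

*Proof.* Define
$$
h(s)=E\big[F(s+iW'/b)\,\mathbf 1\{|W'|\le bL\}\big].
$$
This function is bounded and continuously differentiable. It is real because $F(\bar z)=\overline{F(z)}$.

By (i) and the Schwarz lemma, $|F'(s+v)/F'(s)-1|\le(A_0+1)|v|/\delta$ for $|v|\le\delta$. Split the expectation at $|W'|=b\delta$ and use (ii) on the outer part. This gives
$$
\frac{h'(s)}{F'(s)}\ge1-\frac{A_0+1}{b\delta}-2(1+e^b)e^{-b^2\delta^2/2}.
$$
The right side is positive for $b\ge b_0(\delta,A_0)$. So $G(s)=Eh(s+W/b)$ belongs to $\mathcal G_b$.

Put $V=(W+iW')/b$. Then $G(s)=E[F(s+V)\mathbf 1\{|\mathrm{Im}\,V|\le L\}]$. The law of $V$ is rotation invariant, so the mean value property gives
$$
E\big[F(s+V)\mathbf 1\{|V|\le L\}\big]=F(s)\Pr(|V|\le L).
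$$
Therefore $|G(s)-F(s)|\le2e^b\Pr(|V|>L)=2e^be^{-b^2L^2/2}$. ∎

We can now determine the approximation error.

**Theorem 2.** *For curves as in this section, there is $\rho_0<1$ such that for all $\rho\in[\rho_0,1)$:*

1. *if $\nu=0$, then $\mathcal E(\rho)=0$;*
2. *if $\nu=1$, then $\exp(-C\lambda^2\log^2\lambda)\le\mathcal E(\rho)\le\exp(-c\lambda^2\log^2\lambda)$;*
3. *if $\nu\ge2$, then $\exp(-C\lambda^2)\le\mathcal E(\rho)\le\exp(-c\lambda^2)$.*

*Proof.* The lower bounds are Proposition 2. For the upper bounds, define an increasing diffeomorphism $U:\mathbb R\to(0,1)$ by
$$
U(z)=\begin{cases}\Phi(z),&\nu=0,\\ w\,(1-e^{\ell S(z)}),&\nu=1,\\ 1/(1+e^{-z}),&\nu\ge2.\end{cases} \tag{15}
$$
In the middle case $w$ is the pole, $\ell=\log(1-1/w)$, and $S$ is the entire function given on $\mathbb R$ by
$$
S(z)=\frac{\int_{-\infty}^zq}{\int_{-\infty}^\infty q},\qquad q(z)=\frac{z-\sin z}{z^3}.
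$$

Let $F_j=R_j\circ U$. If $\nu=0$, then $F_j\in\mathcal G_b$ for all large $b$, by (8). If $\nu\ge1$, the Appendix shows that $F_j$ or $-F_j$ satisfies the conditions of Proposition 3 for all large $b$. There $\delta$ and $A_0$ are fixed, $L=\frac14\log b$ if $\nu=1$, and $L$ is a positive constant if $\nu\ge2$. We obtain $G_j\in\mathcal G_b$ whose distance from $F_j$ is $0$, at most $\exp(-cb^2\log^2b)$, or at most $\exp(-cb^2)$ in the three cases.

Define the score by $U(az(x)+a')=u(x)$, choosing $a>0$ and $a'$ so that $z(x_0)=\Phi^{-1}(1/4)$ and $z(x_1)=\Phi^{-1}(3/4)$. Take $b=\rho\lambda/a$. By (4), $G_j(a\,\cdot+a')\in\mathcal G_{\rho\lambda}$. The system (5) built from these functions has $|r_j|=\rho$, so it lies in $\mathcal S(\rho)$. Since $M_j(x)=F_j(az(x)+a')$, its error is as claimed. ∎

### 4.3 Estimators of finite order

Truncating the series of Mahmoudi and Wit after $k$ terms gives responses that are polynomials of degree at most $k$ in a common score. These need not be the responses of any system, so they require a separate bound. As those authors trim the data, we work on the compact interval $[x_0,x_1]$. Let
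$$
\mathcal E_k=\inf\ \max_j\ \sup_{x\in[x_0,x_1]}|G_j(z(x))-M_j(x)|,
$$
where the infimum is over all continuous real functions $z$ and all real polynomials $G_j$ of degree at most $k$.

**Proposition 4.** *As $k\to\infty$, $\log(1/\mathcal E_k)\asymp k\log k$ if $\nu=1$, and $\log(1/\mathcal E_k)\asymp k$ if $\nu\ge2$.*

*Proof.* Take an approximation with error $\varepsilon\le\varepsilon_0$, and rescale $z$ to have range $[-1,1]$. Then (12) holds at some $s_*\in[-1,1]$.

If $\nu\ge2$, Schottky's theorem gives a point $\zeta$ with $|\zeta|\le C$ at which $G_1$ equals a pole. If $\nu=1$, let $\zeta_i$ be the roots of $G_1-w$. Then
$$
c\le\frac{|G_1'(s_*)|}{|G_1(s_*)-w|}\le\sum_i\frac1{|s_*-\zeta_i|},
$$
so some root $\zeta$ has $|\zeta|\le Ck$.

The function $H$ in (14) is now a polynomial of degree at most $Ck$, with $|H|\le C\varepsilon$ on $[-1,1]$. A polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $(2|\zeta|+1)^n$ at $\zeta$ (DeVore and Lorentz, 1993). Hence $c\le|H(\zeta)|\le C\varepsilon(2|\zeta|+1)^{Ck}$, which gives both lower bounds on $\mathcal E_k$.

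For the upper bound when $\nu\ge2$, take $z=u$. Functions analytic on a compact interval have polynomial approximations with geometrically decreasing error. When $\nu=1$, take $z=\log|u-w|$. Each $M_j$ is then a finite sum of exponentials in $z$, and its Taylor polynomial has error at most $C^k/k!$. ∎

That free reparametrization allows very accurate polynomial approximation of conics is known in geometric design; see Jaklič et al. (2013).

## 5 Michaelis–Menten and Hill regulation

Consider a regulator with range $(0,\infty)$ and the Hill curves
$$
a_j+V_j\frac{x^{n_j}}{K_j^{n_j}+x^{n_j}},\qquad V_j\neq0,\quad K_j>0,\quad n_j>0. \tag{16}
$$
Positive $V_j$ describes activation and negative $V_j$ repression. The case $n_j=1$ is Michaelis–Menten kinetics.

**Corollary 2.** *(a) The curves (16) are the responses of a system at all doses if and only if all the pairs $(K_j,n_j)$ coincide.*

*(b) If the responses of a system are Michaelis–Menten curves on some open interval of doses, then the $K_j$ take at most two values. Any two values can be realized on any compact interval of positive doses.*

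*Proof.* (a) If the pairs coincide, apply Theorem 1 with affine $P_j$. Conversely, take two targets, and rescale their entire functions $G_1,G_2$ affinely so that $a_j=0$ and $V_j=1$. On $\mathbb R$ we have $\mathrm{logit}\,G_2=\theta\,\mathrm{logit}\,G_1+\kappa$, with $\theta=n_2/n_1$ and $\kappa=n_2\log(K_1/K_2)$. Differentiating gives an identity of meromorphic functions,
$$
\frac{G_2'}{G_2(1-G_2)}=\theta\,\frac{G_1'}{G_1(1-G_1)}.
$$
By Picard's little theorem, $G_1$ takes the value $0$ or $1$ somewhere. At such a point the residue on the left is an integer, and the residue on the right is $\theta$ times a non-zero integer. So $\theta=k/l$ with coprime positive integers $k,l$.

Put $u=(x/K_1)^{n_1/l}$. The two curves are $u^l/(1+u^l)$ and $e^\kappa u^k/(1+e^\kappa u^k)$. Since $k$ and $l$ are coprime, $u$ is a rational function of them. Corollary 1(b) allows only one pole, which forces $k=l=1$ and $\kappa=0$.

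(b) The first claim is Corollary 1(b) with $u=x$, since the poles are the points $-K_j$. For the second, let $K_1<K_2$ and $t=(K_1+x)/(K_2+x)$. Then
$$
\frac{x}{K_1+x}=\frac{K_2-K_1/t}{K_2-K_1},\qquad \frac{x}{K_2+x}=\frac{K_2t-K_1}{K_2-K_1}.
$$
Both Laurent polynomials have positive derivative on $(0,\infty)$. Extend $t$ from the compact interval to a diffeomorphism of $(0,\infty)$ onto itself, and apply Theorem 1. ∎

Theorem 2 applies to the curves $x/(K_j+x)$. With $u=x/(K_1+x)$ they become
$$
R_j(u)=\frac{K_1u}{K_j-(K_j-K_1)u},
$$
so $\nu$ is one less than the number of distinct Michaelis constants. For large $\lambda$ and $k$, the best errors are as follows.

| Distinct Michaelis constants | Exact model under (10), all doses | Order $k$, doses in $[x_0,x_1]$ |
|---|---|---|
| one | $0$ | $0$ |
| two | $\exp\{-\Theta(\lambda^2\log^2\lambda)\}$ | $\exp\{-\Theta(k\log k)\}$ |
| three or more | $\exp\{-\Theta(\lambda^2)\}$ | $\exp\{-\Theta(k)\}$ |

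In the circadian network of Mahmoudi and Wit (2016), the gene ELF4 acts on NI, CCA1 and LHY. If these three responses were Hill curves at all doses, the nonparanormal assumption alone would force them to share one half-saturation constant and one Hill coefficient. This holds in every DAG of the equivalence class.

## 6 Conclusion

We have characterized the algebraically related responses of a common cause in nonparanormal systems with smooth margins and finite moments. For Michaelis–Menten and Hill curves over the full dose range, the exact model represents only families whose causal effects are proportional. The first order estimator already has this form, so the restriction belongs to the model and no better estimator within it can remove it.

Approximation is a different matter. For the rational families of Section 4, the best error is positive whenever there is a finite pole, but it falls rapidly as the latent correlations approach one. The number of poles determines the rate. We have not computed the constants in the exponents, so the bounds do not give the size of the misfit for a particular data set.

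## Appendix: verification of the conditions of Proposition 3

Let $R=\pm R_j$ be increasing on $(0,1)$, and let $F=R\circ U$ with $U$ as in (15). Write $R'(u)=u^k(1-u)^lD(u)$, where $D$ is rational, and is finite and positive on $[0,1]$. Then
$$
F'=U^k(1-U)^l\,D(U)\,U'. \tag{17}
$$
For a function $g$ that is positive on $\mathbb R$, call $\sup_{s\in\mathbb R}|g(s+v)|/g(s)$ its *ratio* at $v\in\mathbb C$. We bound the ratio of each factor in (17).

**The case $\nu\ge2$.** For $|v|\le1$, taking real parts gives $|1+e^{\pm(s+v)}|\ge c(1+e^{\pm s})$. So $U$, $1-U$ and $U'=U(1-U)$ have bounded ratios, and $|U(s+v)-U(s)|\le C|v|$.

Choose $L\le1/2$ so small that, for $|v|\le2L$, the values $U(s+v)$ lie in a compact neighbourhood of $[0,1]$ that contains no pole. For these $v$, both $|F(s+v)|$ and the ratio of $D(U)$ are bounded. Conditions (i) and (ii) follow with $\delta=L$, for all large $b$.

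**The case $\nu=1$.** The function $q$ is entire and satisfies
$$
q(s)\asymp\frac1{1+s^2}\quad(s\in\mathbb R),\qquad |q(z)|\le \frac{Ce^{|\mathrm{Im}\,z|}}{1+|z|^2}\quad(z\in\mathbb C).
$$
Since $1+s^2\le2(1+|s+v|^2)(1+|v|^2)$, we get $|q(s+v)|\le Ce^{2|v|}q(s)$. Integrating along the segment from $s$ to $s+v$ gives $|S(s+v)-S(s)|\le Ce^{2|v|}q(s)$. Integrating $q$ over $[s-1,s]$ and over $[s,s+1]$ shows that $S(s)$ and $1-S(s)$ are both at least $cq(s)$. Hence $S$, $1-S$ and $S'$ have ratios at most $Ce^{2|v|}$. In particular, $|S(s+v)|\le Ce^{2|v|}$.

As $w\notin[0,1]$, the number $\ell$ is real and $-w\ell>0$. We have
$$
U=w(1-e^{\ell S}),\qquad 1-U=w(e^{\ell S}-e^{\ell}),\qquad U'=-w\ell\,S'e^{\ell S}.
$$
On $\mathbb R$ these functions are comparable to $S$, $1-S$ and $S'$ respectively. By the inequality $|e^a-1|\le|a|e^{|a|}$, their ratios are at most $\exp(Ce^{2|v|})$.

Finally, $R$ and $D$ have no finite pole other than $w$, so they are Laurent polynomials in $u-w$. Since $U-w=-we^{\ell S}$, the functions $R(U)$ and $D(U)$ are entire, with modulus at most $\exp(Ce^{2|v|})$ at $s+v$. Also $D(U)\ge c$ on $\mathbb R$. By (17),
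$$
|F(s+v)|+\frac{|F'(s+v)|}{F'(s)}\le\exp(Ce^{2|v|})\qquad(s\in\mathbb R,\ v\in\mathbb C).
$$
This gives (i) with $\delta=1$. For $|v|\le L=\frac14\log b$, the right side is at most $\exp(C\sqrt b)$, which gives (ii) for all large $b$.
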